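\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbf{E}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Global Convergence of the\\ Sequential Preconditioned Conjugate Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Chen, Xie, Yang and Zheng for the Sequential Preconditioned Conjugate Gradient Method (SPCG). Comparison with one gradient step of fixed length shows that every iteration, on sketched or full data, divides the prediction distance to the current least-squares solution by at least four. One telescoping sum then gives the theorem with its original rate, error terms and probability. Neither Chebyshev polynomials nor Krylov subspaces are needed. We also prove the required embedding property of the sketches by elementary means. For nested sketches, this makes the constant in the sketch-size condition explicit and independent of the number of subproblems.
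\end{abstract}

\section{Introduction}\label{sec:intro}
Let the response $Y\in\reals^N$ follow the linear statistical model
\[
Y=X\beta+\zeta,
\]
in which $X\in\reals^{N\times d}$ has rank $d$, the parameter $\beta$ is unknown, and the noise $\zeta$ is centered with covariance $\sigma^2I_N$. The benchmark for estimating $\beta$ is the ordinary least-squares (OLS) estimator
\[
\hat\beta=\arg\min_{u\in\reals^d}\|Y-Xu\|^2 .
\]
When $N\gg d$, random sketches reduce the cost of this problem. Sketch-and-Solve compresses the data and accepts a larger error \cite{sarlos}. Iterative Sketching \cite{pilanci,wang} and Sketch-and-Precondition \cite{rokhlin} recover full accuracy by iterating with a sketched Hessian. Chen, Xie and Yang \cite{slse} proposed solving a chain of growing sketched problems, each started from the previous output, before turning to the full data. The SPCG method of Chen, Xie, Yang and Zheng \cite{spcg} runs this scheme with preconditioned conjugate gradients (PCG). Their main result \cite[Theorem~3.2]{spcg} says that the prediction error falls to the OLS level at rate $1/4$.

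The proof in \cite{spcg}, the only one we know, changes variables by the square root of the preconditioner, bounds the resulting condition numbers, and applies the Chebyshev estimate for conjugate gradients to each of the two stages. However, the theorem allows a single iteration per subproblem, and the first PCG iteration is a steepest descent step. This suggests that acceleration plays no part in the result. We confirm this by comparing each PCG step with a preconditioned gradient step of length $40/41$. The resulting one-step inequality covers both stages.

The tools are known. The comparison of PCG with steepest descent appears in Golub and Ye \cite{golubye} and Knyazev and Lashuk \cite{knyazev}, and the steepest descent rate goes back to Kantorovich. We pass between subproblems by the triangle inequality, as in \cite{slse,spcg}. For the embedding property we combine Gaussian linearization \cite{hsu}, the matrix version by Mackey et al.\ \cite{mackey} of Chatterjee's exchangeable-pair argument, and the reverse martingale of sample means (see \cite{serfling}, and \cite{ramdas} for matrices). Our contribution is to show that these elementary arguments give the whole theorem. Each is written out below.

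Section~\ref{sec:SPCG} recalls the method. Section~\ref{sec:conv} states the results and compares the two proofs, and Section~\ref{sec:conclusion} concludes.

\section{The SPCG method}\label{sec:SPCG}
\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms. For a positive definite matrix $A$, let $\langle u,v\rangle_A=u^\top Av$ and $\|u\|_A^2=u^\top Au$. The columns of $U\in\reals^{N\times d}$ are an orthonormal basis of the range of $X$. The symbol $\E$ averages over the noise with the sketches held fixed, and $\Pr$ refers to the sketches. Logarithms have base $e$.

\begin{definition}[Subspace embedding]
A matrix $S$ with $N$ columns is a \emph{$(1+\epsilon)$-embedding} if $\|U^\top S^\top SU-I_d\|\le\epsilon$, or equivalently if
\[
(1-\epsilon)\|Xv\|^2\le\|SXv\|^2\le(1+\epsilon)\|Xv\|^2\qquad\text{for all }v\in\reals^d.
\]
\end{definition}

Let $N$ be a power of two and let $H$ be the orthogonal Walsh--Hadamard matrix, whose entries are $\pm N^{-1/2}$. Draw independently and uniformly a diagonal sign matrix $D$, a permutation matrix $P$, and an ordering of $\{1,\dots,N\}$. Let $\mathcal J_m$ be the set of the first $m$ indices in this ordering. Then
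\[
S^{(m)}=\sqrt{N/m}\,(HDP)_{\mathcal J_m,:}
\]
is a subsampled randomized Hadamard transform (SRHT) with $m$ rows. We call $(S^{(m)})_{m\le N}$ a \emph{nested SRHT family}.

\begin{lemma}\label{lem:srht}
Let $\epsilon,\delta\in(0,1)$, and let the integer $r\le N$ satisfy
\begin{equation}\label{eq:size}
r\ge c\,\epsilon^{-2}\,[d+\log(N/\delta)]\log(ed/\delta)
\end{equation}
with $c=80$. With probability at least $1-\delta$, all the matrices $S^{(m)}$ with $r\le m\le N$ are $(1+\epsilon)$-embeddings.
\end{lemma}

For one fixed $m\ge r$ and an unspecified absolute constant $c$, this is the standard SRHT bound \cite{tropp,wang}, which \cite{spcg} quotes without proof.

\subsection{The framework}
Fix an SRHT $\widehat S$ with $r$ rows and the preconditioner $\widehat H=(\widehat SX)^\top\widehat SX$. For a sketch $S$, put $A=(SX)^\top SX$ and let $z$ minimize $\|SXu-SY\|^2$. Both $A$ and $\widehat H$ are positive definite when $S$ and $\widehat S$ are embeddings with $\epsilon<1$, and the objective then equals $\|z-u\|_A^2$ plus a constant. Starting from $x_0$ and $p_{-1}=0$, PCG on $(SX,SY)$ is the recurrence
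\begin{equation}\label{eq:pcg}
w_j=\widehat H^{-1}A(z-x_j),\qquad p_j=w_j+\gamma_jp_{j-1},\qquad x_{j+1}=x_j+\alpha_jp_j .
\end{equation}
Here $Az=(SX)^\top SY$ is known, $\gamma_j$ is chosen so that $\langle p_j,p_{j-1}\rangle_A=0$, and $\alpha_j$ minimizes the objective along the line. Arithmetic is exact, and an iterate that reaches $z$ stays there.

SPCG takes SRHTs $S_1,\dots,S_K$ with $m_1<\dots<m_K<N$ rows. The construction in \cite{spcg} is \emph{nested}, meaning that $S_i=S^{(m_i)}$ for a single family. The first stage spends $a_i$ iterations on the $i$th sketched problem, $T^\dagger=a_1+\dots+a_K$ in all. The second stage spends the remaining $s=T-T^\dagger\ge0$ iterations of a budget $T$ on the full problem. We regard the second stage as one more subproblem by setting
\[
S_{K+1}=I_N,\qquad a_{K+1}=s,\qquad \mathcal T_i=a_1+\dots+a_i,
\]
so that $\mathcal T_0=0$ and $\mathcal T_{K+1}=T$. Given $\beta_0$, the method is then a single loop:
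\begin{quote}
For $i=1,\dots,K+1$, obtain $\beta_{\mathcal T_i}$ by $a_i$ steps of \eqref{eq:pcg} with $S=S_i$ and $x_0=\beta_{\mathcal T_{i-1}}$.
\end{quote}
Let $\tilde\beta^i$ be the exact solution of the $i$th subproblem and let $\delta_i=\E\|X(\tilde\beta^i-\beta)\|$. In particular $\tilde\beta^{K+1}=\hat\beta$, and we write $\delta_{\rm OLS}=\delta_{K+1}$.

\section{Convergence analysis of SPCG}\label{sec:conv}
The analysis rests on the following deterministic statement about one iteration. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[One-step contraction]\label{thm:step}
If $S$ and $\widehat S$ are $(1+\epsilon)$-embeddings with $\epsilon\le1/9$, then for every $Y$ and $x_0$, each step of \eqref{eq:pcg} satisfies
\[
\|X(x_{j+1}-z)\|\le\tfrac14\|X(x_j-z)\|.
\]
\end{theorem}

Since $I_N$ is an embedding, Theorem~\ref{thm:step} applies to the full problem as well as to the sketched ones. Summing over the subproblems gives the main theorem of \cite{spcg}.

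\begin{theorem}[Global convergence]\label{thm:global}
Let $N$ be a power of two, $\epsilon\in(0,1/9]$, $\delta\in(0,1)$ and $\theta=1/4$. Assume that $a_1,\dots,a_K\ge1$, that $m_1>r$, and that \eqref{eq:size} holds, with $c=80$ if $S_1,\dots,S_K$ are nested and $c=80(1+\log K)^2$ otherwise. With probability at least $1-2\delta$, for every $\beta_0\in\reals^d$,
\begin{equation}\label{eq:global}
\E\|X(\beta_T-\beta)\|\le\theta^T\E\|X(\beta_0-\beta)\|+\sum_{i=1}^K(1+\theta^{a_i})\theta^{T-\mathcal T_i}\delta_i+(1+\theta^s)\delta_{\rm OLS}.
\end{equation}
If in addition $\delta_i\le C\delta_{\rm OLS}$ for $i=1,\dots,K$, then
\begin{equation}\label{eq:global-ols}
\E\|X(\beta_T-\beta)\|\le\theta^T\E\|X(\beta_0-\beta)\|+\Bigl[1+\theta^s\Bigl(1+\frac53C\Bigr)\Bigr]\delta_{\rm OLS}.
\end{equation}
\end{theorem}

The conclusions are exactly those of \cite[Theorem~3.2]{spcg}. There the constant $c$ is unspecified and is chosen after $K$ is fixed \cite[Lemma~A.1]{spcg}. Here it is absolute for the nested construction, whatever the schedule of sketch sizes, and $m_1$ need not be a power of two.

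The original proof passes through seven lemmas, two of which are quoted: the SRHT bound and the Chebyshev estimate. For a reader who grants the same SRHT bound, the three short arguments in Appendices~\ref{app:aux}--\ref{app:global} are a complete proof of the original theorem. They dispense with the Chebyshev estimate and the Krylov optimality behind it, the change of variables by $\widehat H^{1/2}$, and the separate treatment of the second stage. The price is that we do not see the faster asymptotic rate of a long PCG run, which the theorem does not assert.

Appendix~\ref{app:srht} proves Lemma~\ref{lem:srht}, so that no work is left inside a citation. The usual proof of the SRHT bound \cite{tropp} uses Ledoux's concentration inequality for convex functions, a matrix Chernoff bound that rests on Lieb's concavity theorem, and a comparison of sampling with and without replacement. The argument given here needs only the spectral theorem and the inequalities of Markov, Jensen and Doob.

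\section{Conclusions}\label{sec:conclusion}
The global convergence of SPCG follows from a one-step comparison and a telescoping sum. The only property of PCG that enters is that each step is at least as good as a preconditioned gradient step. The same guarantee therefore holds for preconditioned steepest descent and for PCG with arbitrary restarts.

\appendix
\section{Proofs of the main results}\label{app:proofs}

\subsection{An auxiliary lemma}\label{app:aux}
Write $e_j=z-x_j$ for the error in \eqref{eq:pcg}. The following local optimality property is classical \cite{golubye,knyazev}.

\begin{lemma}\label{lem:local}
For every $\mu\in\reals$, we have $\|e_{j+1}\|_A\le\|e_j-\mu w_j\|_A$.
\end{lemma}

\begin{proof}
In the inner product $\langle\cdot,\cdot\rangle_A$, the line searches give $e_{j+1}\perp p_j$ and $e_j\perp p_{j-1}$. Since $p_j\perp p_{j-1}$, the vector $e_{j+1}=e_j-\alpha_jp_j$ is orthogonal to $p_{j-1}$ too. It is therefore the shortest vector in $e_j+\operatorname{span}\{p_j,p_{j-1}\}$, and this set contains $e_j-\mu w_j$.
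\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}\label{app:step}
\begin{proof}
The matrix $\widehat H^{-1}A$ is self-adjoint for $\langle\cdot,\cdot\rangle_A$. An eigenvalue $\lambda$ with eigenvector $v$ satisfies
\[
\lambda=\frac{\|SXv\|^2}{\|\widehat SXv\|^2}\in\Bigl[\frac45,\frac54\Bigr],
\qquad\text{so}\qquad
\Bigl|1-\frac{40}{41}\lambda\Bigr|\le\frac9{41}.
\]
As $w_j=\widehat H^{-1}Ae_j$, Lemma~\ref{lem:local} with $\mu=40/41$ gives $\|e_{j+1}\|_A\le\frac9{41}\|e_j\|_A$. Hence
\[
\frac89\|Xe_{j+1}\|^2\le\|e_{j+1}\|_A^2\le\Bigl(\frac9{41}\Bigr)^2\frac{10}9\|Xe_j\|^2,
\]
and $\frac54\bigl(\frac9{41}\bigr)^2=\frac{405}{6724}<\frac1{16}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
\begin{proof}
With probability at least $1-2\delta$, all of $\widehat S,S_1,\dots,S_K$ are $(1+\epsilon)$-embeddings. In the nested case, apply Lemma~\ref{lem:srht} once to $\widehat S$ and once to the family. In general, apply its standard single-size case to $\widehat S$ with $\delta$ and to each $S_i$ with $\delta/K$. Replacing $\delta$ by $\delta/K$ multiplies the right side of \eqref{eq:size} by at most $(1+\log K)^2$.

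Fix such sketches and put $R(u)=\|X(u-\beta)\|$. For $i=1,\dots,K+1$, Theorem~\ref{thm:step} and the triangle inequality give
\[
R(\beta_{\mathcal T_i})\le\theta^{a_i}\|X(\beta_{\mathcal T_{i-1}}-\tilde\beta^i)\|+R(\tilde\beta^i)
\le\theta^{a_i}R(\beta_{\mathcal T_{i-1}})+(1+\theta^{a_i})R(\tilde\beta^i).
\]
Multiply by $\theta^{T-\mathcal T_i}$ and add. The terms $\theta^{T-\mathcal T_i}R(\beta_{\mathcal T_i})$ telescope, leaving
\[
R(\beta_T)\le\theta^TR(\beta_0)+\sum_{i=1}^{K+1}(1+\theta^{a_i})\theta^{T-\mathcal T_i}R(\tilde\beta^i).
\]
This holds for every value of the noise, and its expectation is \eqref{eq:global}. For $i\le K$ we have $1+\theta^{a_i}\le\frac54$ and $T-\mathcal T_i\ge s+K-i$. The coefficients of $\delta_1,\dots,\delta_K$ thus add up to at most $\frac54\theta^s/(1-\theta)=\frac53\theta^s$, which gives \eqref{eq:global-ols}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:srht}}\label{app:srht}
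We use the following case of the mean value trace inequality \cite[Lemma~3.4]{mackey}. For symmetric matrices $G,G'$ and real $t$,
\begin{equation}\label{eq:trace}
\bigl|\tr[(G-G')(e^{tG}-e^{tG'})]\bigr|\le\frac{|t|}2\tr[(G-G')^2(e^{tG}+e^{tG'})].
\end{equation}
For real numbers $\lambda,\lambda'$ in place of $G,G'$, this is the trapezoid bound for the integral of the convex function $e^{tx}$. For matrices, let $(\lambda,u)$ and $(\lambda',u')$ run through orthonormal eigensystems of $G$ and $G'$. Multiply the scalar inequality by $(u^\top u')^2$ and sum. Since $u^\top(G-G')u'=(\lambda-\lambda')u^\top u'$, the result is \eqref{eq:trace}.

\begin{proof}[Proof of Lemma~\ref{lem:srht}]
Here $\Es$ denotes expectation over the sketch and auxiliary variables. Let $v_1^\top,\dots,v_N^\top$ be the rows of $\sqrt N\,HDPU$ and put $W_k=v_kv_k^\top$. Then $\sum_kW_k=NI_d$, and $S^{(m)}$ is a $(1+\epsilon)$-embedding exactly when
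\[
G_m=\frac1m\sum_{k\in\mathcal J_m}W_k-I_d
\]
has norm at most $\epsilon$. Since $G_N=0$, we may assume $r<N$. Put $L=5[d+\log(N/\delta)]$.

\smallskip
\emph{The rows are short.} Given $P$, each $v_k$ has the form $(PU)^\top\xi$ for a vector $\xi$ of independent signs. Let $g$ be an independent standard Gaussian vector in $\reals^d$. Using $\cosh x\le e^{x^2/2}$ to average over $\xi$, we get
\[
\Es\,e^{\|v_k\|^2/4}=\Es\,e^{\xi^\top PUg/\sqrt2}\le\Es\,e^{\|g\|^2/4}=2^{d/2}.
\]
Thus $\Pr\{\max_k\|v_k\|^2>L\}\le N2^{d/2}e^{-L/4}\le\delta/2$. From now on fix $D$ and $P$ outside this event, so that $W_k^2\preceq LW_k$ for all $k$.

\smallskip
\emph{The size $r$.} Put $G=G_r$, $\rho=r/N$ and $\phi(t)=\Es\tr e^{tG}$. Choose $k\in\mathcal J_r$ and $\ell\notin\mathcal J_r$ independently and uniformly, and let $V=W_k-W_\ell$. Replacing $k$ by $\ell$ in $\mathcal J_r$ turns $G$ into $G'=G-V/r$. This swap is reversible, so $(G,G',V)$ and $(G',G,-V)$ have the same law. Given $\mathcal J_r$, the means of $W_k$ and $W_\ell$ are $I_d+G$ and $I_d-\frac\rho{1-\rho}G$. Also $V^2\preceq2(W_k^2+W_\ell^2)\preceq2L(W_k+W_\ell)$. Therefore
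\[
(1-\rho)\Es[V\mid\mathcal J_r]=G,\qquad
(1-\rho)\Es[V^2\mid\mathcal J_r]\preceq2L\,[2I_d+(1-2\rho)G].
\]
Since $\phi'(t)=\Es\tr[Ge^{tG}]$, these relations, the symmetry of the swap and \eqref{eq:trace} give
\begin{align*}
|\phi'(t)|&=\frac{1-\rho}2\,\bigl|\Es\tr[V(e^{tG}-e^{tG'})]\bigr|\\
&\le\frac{(1-\rho)|t|}{2r}\,\Es\tr[V^2e^{tG}]
\le\frac{L|t|}r\bigl(2\phi(t)+|\phi'(t)|\bigr).
\end{align*}
For $|t|\le r/(2L)$ it follows that $|(\log\phi)'(t)|\le4L|t|/r$. As $\phi(0)=d$, we obtain $\phi(t)\le d\,e^{2Lt^2/r}$ in this range.

\smallskip
\emph{All larger sizes.} Given $\mathcal J_N,\dots,\mathcal J_m$, the set $\mathcal J_{m-1}$ arises by deleting a uniform element of $\mathcal J_m$. Hence $G_N,G_{N-1},\dots,G_r$ is a martingale. For $t>0$, convexity makes $e^{t\|G_m\|}$ a nonnegative submartingale in the same order. By Doob's inequality, such a sequence exceeds a level $b>0$ with probability at most the mean of its last term divided by $b$. Taking $t=r\epsilon/(4L)$ yields
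\[
\Pr\Bigl\{\max_{r\le m\le N}\|G_m\|>\epsilon\Bigr\}
\le e^{-t\epsilon}\,\Es\,e^{t\|G\|}
\le e^{-t\epsilon}[\phi(t)+\phi(-t)]
\le2d\,e^{-r\epsilon^2/(8L)}.
\]
By \eqref{eq:size}, $r\epsilon^2/(8L)\ge2\log(ed/\delta)$, so this probability is at most $\delta/2$. Adding the probability $\delta/2$ of a long row completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{slse}
G.-Y. Chen, D.-Y. Xie, X. Yang, Sequential least-squares estimators with fast randomized sketching for linear statistical models, arXiv:2509.06856, 2025.

\bibitem{spcg}
G.-Y. Chen, D.-Y. Xie, X. Yang, Z.-H. Zheng, Sequential preconditioned conjugate gradient method for linear statistical models, arXiv:2607.25272, 2026.

\bibitem{golubye}
G. H. Golub, Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, SIAM J. Sci. Comput. 21 (1999), 1305--1320.

\bibitem{hsu}
D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, Electron. Commun. Probab. 17 (2012), no.~52.

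\bibitem{knyazev}
A. V. Knyazev, I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, SIAM J. Matrix Anal. Appl. 29 (2007), 1267--1280.

\bibitem{mackey}
L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, J. A. Tropp, Matrix concentration inequalities via the method of exchangeable pairs, Ann. Probab. 42 (2014), 906--945.

\bibitem{pilanci}
M. Pilanci, M. J. Wainwright, Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares, J. Mach. Learn. Res. 17 (2016), 1--38.

\bibitem{rokhlin}
V. Rokhlin, M. Tygert, A fast randomized algorithm for overdetermined linear least-squares regression, Proc. Natl. Acad. Sci. USA 105 (2008), 13212--13217.

\bibitem{sarlos}
T. Sarl\'os, Improved approximation algorithms for large matrices via random projections, Proc. 47th IEEE Symposium on Foundations of Computer Science (2006), 143--152.

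\bibitem{serfling}
R. J. Serfling, Probability inequalities for the sum in sampling without replacement, Ann. Statist. 2 (1974), 39--48.

\bibitem{tropp}
J. A. Tropp, Improved analysis of the subsampled randomized Hadamard transform, Adv. Adapt. Data Anal. 3 (2011), 115--126.

\bibitem{ramdas}
H. Wang, A. Ramdas, Positive semidefinite matrix supermartingales, arXiv:2401.15567, 2024.

\bibitem{wang}
R. Wang, Y. Ouyang, W. Xu, Iterative double sketching for faster least-squares optimization, Proc. 39th International Conference on Machine Learning, PMLR 162 (2022), 22935--22963.

\end{thebibliography}

\end{document}
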